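# When Wasserstein DRO Reduces Exactly: Short Proofs of the Characterizations of Projection Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A worst-case risk over a Wasserstein ball in $\mathbb R^n$ can sometimes be computed over a Wasserstein ball on the line. Huang, Li and Mao (2026) call this projection equivalence and determine the losses that admit it for law-invariant, monotone and coherent risk functionals. We give short, self-contained proofs of their four characterization theorems. For the first two classes, necessity is read off from functionals with values in $\{0,1\}$, and sufficiency follows by choosing the lexicographically smallest point of a compact set. For coherent risk measures, necessity follows by letting the radius grow. The simpler arguments also prove more. Any single regular coherent risk measure forces the condition on the loss, and the characterization for type-1 balls needs no convexity assumption.

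## 1 Introduction

Wasserstein distributionally robust optimization (DRO) judges a decision by its largest risk over all distributions near a nominal one. For a loss $f:\mathbb R^n\to\mathbb R$ and a risk functional $\rho$, this means maximizing $\rho^F(f(\boldsymbol\xi))$ over the type-$p$ Wasserstein ball $\mathbb B_p(F_0,\varepsilon)$. The task is much easier if the ambiguity can be placed directly on the scalar loss, that is, if for some $c\geqslant0$

$$\sup_{F\in\mathbb B_p(F_0,\varepsilon)}\rho^F(f(\boldsymbol\xi))=\sup_{G\in\mathcal C_p(f|F_0,c\varepsilon)}\rho^G(X).\tag{1}$$

Here $\mathcal C_p(f|F_0,r)$ is the one-dimensional ball of radius $r$ around the law of $f(\boldsymbol\zeta)$, where $\boldsymbol\zeta\sim F_0$. Identity (1) is called *projection equivalence*.

For affine losses, Mao et al. (2022), Wu et al. (2022) and Aolaritei et al. (2023) show that $f$ maps the first ball onto the second, which gives (1). Tam and Pesenti (2026) obtain the same conclusion under the $\ell_1$-norm for Lipschitz losses with a dominant linear part. Gao et al. (2024) and Chu et al. (2024) give sufficient conditions for related regularization identities with nonconvex losses.

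The characterization is due to Huang, Li and Mao (2026), cited below as HLM. Their Theorem 1 says that (1) holds for all law-invariant $\rho$ exactly when, from every point, $f$ can both rise and fall at its full Lipschitz rate. Their Theorems 2–4 treat monotone and coherent functionals. We know of no other proofs of these results.

**Our contributions.** We prove all four theorems at full strength and keep their numbering.

1. **Law-invariant and monotone functionals.** HLM prove necessity by computing a worst-case Value-at-Risk. They treat $c=0$ separately and, for Theorem 1, repeat the argument with the opposite sign. We apply (1) once, to the indicator of the property "$X=z$ almost surely", or "$X\geqslant z$ almost surely" in the monotone case. No computation is needed. For sufficiency, an explicit choice replaces their appeal to the measurable selection theorem of Rieder (1978).

2. **Coherent risk measures, $p>1$.** One estimate at large radius replaces their localization lemma and small-radius analysis. It works for each regular coherent risk measure individually. It also covers distortion risk measures, for which HLM give a separate and longer proof.

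3. **Coherent risk measures, $p=1$.** We need neither a worst-case formula for Conditional Value-at-Risk nor an analysis of convex tails. The sufficient condition of HLM turns out to be necessary for every loss.

Several ingredients are borrowed. From HLM we keep the use of Dirac centers, the plan of lifting a scalar perturbation outcome by outcome, and the truncation in Theorem 2. Our Lemma A2 streamlines a step in the proof of their Theorem 6. The lexicographic choice goes back to Filippov (1962). Lifting of transport plans is familiar in metric geometry (Lott and Villani (2009); Galaz-García et al. (2018); Perrone (2021)). Dual representations are used for worst-case risk by Pflug et al. (2012) and Wozabal (2014). For $p=1$, the growth rate of the loss and the device of sending a small mass far away appear in Mohajerin Esfahani and Kuhn (2018) and Gao and Kleywegt (2023), as well as in HLM.

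## 2 Preliminaries

We work on an atomless probability space. Let $p\in[1,\infty]$ have Hölder conjugate $q$. Fix any norm $\|\cdot\|$ on $\mathbb R^n$, with closed balls $B(\mathbf x,\varepsilon)$. For a random vector $\boldsymbol\xi$, write $F_{\boldsymbol\xi}$ for its law and $\|\boldsymbol\xi\|_{L^p}$ for the $L^p$-norm of $\|\boldsymbol\xi\|$. Losses are Borel functions, and $\mathrm{Lip}(f)$ is the least Lipschitz constant of $f$.

The distance $\mathrm W_p(F,F_0)$ is the infimum of $\|\boldsymbol\xi-\boldsymbol\zeta\|_{L^p}$ over $\boldsymbol\xi\sim F$ and $\boldsymbol\zeta\sim F_0$. This infimum is attained (Givens and Shortt (1984)). The two closed balls in (1) are therefore

$$\begin{aligned}\mathbb B_p(F_0,\varepsilon)&=\{F_{\boldsymbol\xi}:\ \|\boldsymbol\xi-\boldsymbol\zeta\|_{L^p}\leqslant\varepsilon\text{ for some }\boldsymbol\zeta\sim F_0\},\\ \mathcal C_p(f|F_0,r)&=\{F_Z:\ \|Z-f(\boldsymbol\zeta)\|_{L^p}\leqslant r\text{ for some }\boldsymbol\zeta\sim F_0\}.\end{aligned}\tag{2}$$

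For the second line, draw $\boldsymbol\zeta$ from $F_0$, and then draw $Z$ from an optimal coupling on $\mathbb R^2$ conditioned on its first coordinate being $f(\boldsymbol\zeta)$. HLM work with the same descriptions. We write $f_\#\mathbb B_p(F_0,\varepsilon)$ for the set of laws of $f(\boldsymbol\xi)$ with $F_{\boldsymbol\xi}\in\mathbb B_p(F_0,\varepsilon)$. By (2), every Lipschitz $f$ satisfies

$$f_\#\mathbb B_p(F_0,\varepsilon)\subseteq\mathcal C_p(f|F_0,\mathrm{Lip}(f)\varepsilon).\tag{3}$$

A risk functional is a real function on a law-invariant linear space $\mathcal X\supseteq L^p$. In statements about risk, "all $F_0$" means all $F_0$ with $f(\boldsymbol\zeta)\in\mathcal X$, so that the right side of (1) is defined. Our necessity proofs use only Dirac laws, so it makes no difference whether $F_0$ is also required to have a finite $p$th moment. We consider three nested classes.

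(i) $\mathcal R_{\rm law}$ consists of the functionals whose value depends only on the law of the argument.

(ii) $\mathcal R_{\rm mon}$ consists of the $\rho\in\mathcal R_{\rm law}$ such that $X\leqslant Y$ almost surely implies $\rho(X)\leqslant\rho(Y)$.

(iii) $\mathcal R^p_{\rm coh}$ consists of the $\rho\in\mathcal R_{\rm law}$ of the form

$$\rho(X)=\sup_{Q\in\mathcal Q}\mathbb E[QX],\qquad K:=\sup_{Q\in\mathcal Q}\|Q\|_{L^q}<\infty,\tag{4}$$

where each $Q\in\mathcal Q$ satisfies $Q\geqslant0$ and $\mathbb E[Q]=1$. Note that $K\geqslant1$.

HLM use the *regular* coherent risk measures

$$\rho=\sup_{\mu\in\mathscr M}\int_0^1\mathrm{CVaR}_\alpha\,\mathrm d\mu(\alpha),\qquad C_\rho:=\sup_{\mu\in\mathscr M}\int_0^1\frac{\mathrm d\mu(\alpha)}{1-\alpha}<\infty,$$

where $\mathscr M$ is a set of probability measures and $\mathrm{CVaR}_\alpha$ averages the quantiles above level $\alpha$. These belong to $\mathcal R^p_{\rm coh}$ for every $p$. Indeed, such a $\rho$ is sublinear and $\rho(X)\leqslant C_\rho\mathbb E|X|$. By the Hahn–Banach theorem, it is a supremum of maps $X\mapsto\mathbb E[QX]$ with $|Q|\leqslant C_\rho$. Monotonicity gives $Q\geqslant0$, and $\rho(\pm1)=\pm1$ gives $\mathbb E[Q]=1$.

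## 3 Projection Equivalence for the Three Classes

### 3.1 Law-invariant Functionals

We start with the main theorem of HLM.

**Theorem 1.** *For $p\geqslant1$ and $f:\mathbb R^n\to\mathbb R$, the following are equivalent.*

*(i) For some $c\geqslant0$, identity (1) holds for all $\rho\in\mathcal R_{\rm law}$, all $F_0$ and all $\varepsilon>0$.*

*(ii) For some $c\geqslant0$, we have $f_\#\mathbb B_p(F_0,\varepsilon)=\mathcal C_p(f|F_0,c\varepsilon)$ for all $F_0$ and all $\varepsilon>0$.*

*(iii) The loss $f$ is Lipschitz and, for all $\mathbf x\in\mathbb R^n$ and $\varepsilon>0$,*

$$f(\mathbf x)-\inf_{B(\mathbf x,\varepsilon)}f=\sup_{B(\mathbf x,\varepsilon)}f-f(\mathbf x)=\mathrm{Lip}(f)\varepsilon.\tag{5}$$

Condition (5) says that $f$ maps each ball onto the interval with the corresponding center and proportional radius. Up to scaling, a nonconstant map of this kind is a *submetry* (Berestovskii and Guijarro (2000)). Our proof rests on the observation that (1), for a Dirac center and the indicator of a Dirac law, is already this statement about balls.

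### 3.2 Monotone Functionals

Monotone functionals detect only the upper endpoint of the interval.

**Theorem 2.** *For $p\geqslant1$ and $f:\mathbb R^n\to\mathbb R$, the following are equivalent.*

*(i) For some $c\geqslant0$, identity (1) holds for all $\rho\in\mathcal R_{\rm mon}$, all $F_0$ and all $\varepsilon>0$.*

*(ii) The loss $f$ is Lipschitz and, for all $\mathbf x\in\mathbb R^n$ and $\varepsilon>0$,*

$$\sup_{B(\mathbf x,\varepsilon)}f-f(\mathbf x)=\mathrm{Lip}(f)\varepsilon.\tag{6}$$

In both theorems, the proof shows that $c=\mathrm{Lip}(f)$.

### 3.3 Coherent Functionals

For coherent risk measures, the answer depends on whether $p>1$, but not on the risk measure.

**Theorem 3.** *Fix $p>1$, $\rho\in\mathcal R^p_{\rm coh}$ and $c\geqslant0$. Then (1) holds for all $F_0$ and $\varepsilon>0$ if and only if $\mathrm{Lip}(f)=c$ and $f$ satisfies (6).*

Taking $\rho=\mathbb E$ gives Proposition 5 of HLM. Their Theorem 3, which requires (1) for all regular coherent risk measures at once, follows because $\mathbb E$ is one of them.

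**Theorem 4.** *Fix $p=1$, $\rho\in\mathcal R^1_{\rm coh}$ and $c\geqslant0$. Then (1) holds for all $F_0$ and $\varepsilon>0$ if and only if $\mathrm{Lip}(f)=c$ and*

$$\kappa(f):=\limsup_{\|\mathbf y\|\to\infty}\frac{f(\mathbf y)}{\|\mathbf y\|}=\mathrm{Lip}(f).\tag{7}$$

*Every convex Lipschitz function satisfies (7). For Lipschitz $f$, condition (7) is equivalent to the existence of a point $\mathbf x_0$ and unit vectors $\mathbf v_k$ with*

$$\lim_{k\to\infty}\limsup_{m\to\infty}\frac{f(\mathbf x_0+m\mathbf v_k)-f(\mathbf x_0)}m=\mathrm{Lip}(f).\tag{8}$$

This contains all three parts of Theorem 4 of HLM. They use condition (8), and prove its necessity when $f$ agrees with a convex function outside a bounded set.

**Example 1.** On $\mathbb R$, the loss $f(x)=x+\sin x$ has no convex tail. Since $\kappa(f)=1$ and $\mathrm{Lip}(f)=2$, Theorem 4 rules out projection equivalence at $p=1$ for every regular coherent risk measure and every $c$.

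## 4 Consequences for Regularization

Let $h:[0,1]\to[0,1]$ be continuous and convex, with $h(0)=0$, $h(1)=1$ and $\|h'\|_q<\infty$. The associated distortion risk measure is $\rho_h(X)=\int_0^1F_X^{-1}(u)h'(u)\,\mathrm du$.

**Corollary 1.** *Let $c\geqslant0$. The identity*

$$\sup_{F\in\mathbb B_p(F_0,\varepsilon)}\rho_h^F(f(\boldsymbol\xi))=\rho_h^{F_0}(f(\boldsymbol\zeta))+c\varepsilon\|h'\|_q\tag{9}$$

*holds for all $F_0$ and $\varepsilon>0$ if and only if $\mathrm{Lip}(f)=c$ and $f$ satisfies (6) when $p>1$, or (7) when $p=1$.*

This recovers Theorem 6 and Proposition 8 of HLM and supplies a converse to the latter.

## 5 Conclusion

Projection equivalence is decided at Dirac centers. For law-invariant and monotone functionals, a two-valued functional reads off the condition on the loss. For a coherent risk measure, the condition appears as the radius grows. We have not revisited the other results of HLM, such as those on Value-at-Risk alone, $L^p$-norm risk, explicit families of losses and classification. The four theorems do not depend on them.

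## A Appendix: Proofs

### A.1 Proofs for Sections 3.1 and 3.2

The only auxiliary fact needed for Theorems 1 and 2 is that a lexicographic minimum is measurable.

**Lemma A1.** *Let $f$ be continuous. Let $\boldsymbol\zeta$, $Z$ and $R\geqslant0$ be random, with $Z\in f(B(\boldsymbol\zeta,R))$ at every outcome. Then the lexicographically smallest point $\boldsymbol\xi$ of the nonempty compact set $\{\mathbf y\in B(\boldsymbol\zeta,R):f(\mathbf y)=Z\}$ is a random vector.*

*Proof.* Suppose that $\xi_i$ is measurable for all $i<k$. By definition, $\xi_k$ is the least $k$th coordinate of a zero of

$$H(\mathbf y)=|f(\mathbf y)-Z|+(\|\mathbf y-\boldsymbol\zeta\|-R)_++\sum_{i<k}|y_i-\xi_i|.$$

Since $H$ is continuous and tends to infinity with $\|\mathbf y\|$, we have $\xi_k\leqslant t$ exactly when $\inf\{H(\mathbf y):\mathbf y\in\mathbb Q^n,\ y_k<t\}=0$. This countable infimum is measurable, and hence so is $\xi_k$. □

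**Proof of Theorem 1.** The implication (ii) ⇒ (i) is immediate.

(i) ⇒ (iii). Fix $z\in\mathbb R$. Let $\rho(X)=1$ if $X=z$ almost surely, and $\rho(X)=0$ otherwise. Take $F_0=\delta_{\mathbf x}$. Every $\boldsymbol\xi$ with $\|\boldsymbol\xi-\mathbf x\|_{L^p}\leqslant\varepsilon$ lies in $B(\mathbf x,\varepsilon)$ with positive probability, and every constant in that ball is such a $\boldsymbol\xi$. So the left side of (1) equals $1$ exactly when $z\in f(B(\mathbf x,\varepsilon))$. The right side equals $1$ exactly when $|z-f(\mathbf x)|\leqslant c\varepsilon$. Hence

$$f(B(\mathbf x,\varepsilon))=[f(\mathbf x)-c\varepsilon,\ f(\mathbf x)+c\varepsilon]\qquad\text{for all }\mathbf x\text{ and }\varepsilon>0,$$

which gives $\mathrm{Lip}(f)=c$ and (5).

(iii) ⇒ (ii). Put $c=\mathrm{Lip}(f)$. If $c=0$, both sets are the same singleton, so let $c>0$. One inclusion is (3). For the other, take $\boldsymbol\zeta\sim F_0$ and $Z$ with $\|Z-f(\boldsymbol\zeta)\|_{L^p}\leqslant c\varepsilon$, and put $R=|Z-f(\boldsymbol\zeta)|/c$. By (5), at every outcome $Z$ is the maximum or the minimum of $f$ on $B(\boldsymbol\zeta,R)$. Lemma A1 gives $\boldsymbol\xi$ with $f(\boldsymbol\xi)=Z$ and $\|\boldsymbol\xi-\boldsymbol\zeta\|_{L^p}\leqslant\|R\|_{L^p}\leqslant\varepsilon$. □

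**Proof of Theorem 2.** (i) ⇒ (ii). Let $\rho(X)=1$ if $X\geqslant z$ almost surely, and $\rho(X)=0$ otherwise. This functional is monotone. As above, (1) at $\delta_{\mathbf x}$ says that $f(B(\mathbf x,\varepsilon))$ meets $[z,\infty)$ exactly when $z\leqslant f(\mathbf x)+c\varepsilon$. So $\max_{B(\mathbf x,\varepsilon)}f=f(\mathbf x)+c\varepsilon$ for all $\mathbf x$ and $\varepsilon$, which gives $\mathrm{Lip}(f)=c$ and (6).

(ii) ⇒ (i). Again we may assume $c=\mathrm{Lip}(f)>0$, and (3) gives "$\leqslant$" in (1). Take $\boldsymbol\zeta$ and $Z$ as before, and put $R=(Z-f(\boldsymbol\zeta))_+/c$. By (6), the maximum of $f$ on $B(\boldsymbol\zeta,R)$ is $\max\{Z,f(\boldsymbol\zeta)\}$. Lemma A1, applied to this value, gives $\boldsymbol\xi$ with $f(\boldsymbol\xi)\geqslant Z$ and $\|\boldsymbol\xi-\boldsymbol\zeta\|_{L^p}\leqslant\varepsilon$. Then $\rho(f(\boldsymbol\xi))\geqslant\rho(Z)$, which gives "$\geqslant$". □

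### A.2 Proofs for Section 3.3

Theorems 3 and 4 share the following lemma.

**Lemma A2.** *Let $p\geqslant1$ and $\rho\in\mathcal R^p_{\rm coh}$. If (1) holds for all Dirac centers and all $\varepsilon>0$, then $\mathrm{Lip}(f)\leqslant c$ and*

$$\sup_{\|\mathbf V\|_{L^p}\leqslant\varepsilon}\rho(f(\mathbf x+\mathbf V))=f(\mathbf x)+cK\varepsilon\qquad\text{for all }\mathbf x\text{ and }\varepsilon>0.\tag{A1}$$

*Proof.* By (4) and $L^p$–$L^q$ duality, $\sup\{\rho(R):\|R\|_{L^p}\leqslant1\}=K$. So (A1) is (1) at $\delta_{\mathbf x}$. Taking $\mathbf V$ constant gives $\mathrm{Lip}(f)\leqslant cK$. This finishes the proof when $\rho=\mathbb E$, the only case needed for Theorem 3 as HLM state it.

In general, suppose that $f(\mathbf x+d\mathbf v)-f(\mathbf x)>ad$, where $a,d>0$ and $\|\mathbf v\|=1$. We must show that $a\leqslant c$. The continuous function $t\mapsto f(\mathbf x+t\mathbf v)-at$ attains its minimum on $[0,d]$ at some $t_0<d$. With $\mathbf x'=\mathbf x+t_0\mathbf v$, this gives

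$$f(\mathbf x'+t\mathbf v)\geqslant f(\mathbf x')+at\qquad\text{for }0\leqslant t\leqslant d-t_0.$$

Let $R\geqslant0$ be bounded, with $\|R\|_{L^p}\leqslant1$. Using $\mathbf V=\varepsilon R\mathbf v$ in (A1) at $\mathbf x'$, with $\varepsilon$ small, gives $a\rho(R)\leqslant cK$. Since each $Q$ is nonnegative, monotone convergence shows that the supremum of $\rho(R)$ over such $R$ is still $K$. Hence $a\leqslant c$. □

**Proof of Theorem 3.** Sufficiency follows from Theorem 2. For necessity, Lemma A2 gives $\mathrm{Lip}(f)\leqslant c$. It is therefore enough to rule out

$$\max_{B(\mathbf x,r)}f=f(\mathbf x)+cr-\delta\qquad\text{with }r,\delta>0.$$

Suppose this holds, which forces $c>0$. For $\|\mathbf y\|\geqslant r$, passing through the point $\mathbf x+r\mathbf y/\|\mathbf y\|$ gives

$$f(\mathbf x+\mathbf y)-f(\mathbf x)\leqslant(cr-\delta)+c(\|\mathbf y\|-r)=c\|\mathbf y\|-\delta.$$

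Take $Q\in\mathcal Q$ and $\|\mathbf V\|_{L^p}\leqslant\varepsilon$, and put $A=\{\|\mathbf V\|\geqslant r\}$. Then

$$\mathbb E[Qf(\mathbf x+\mathbf V)]-f(\mathbf x)\leqslant c\,\mathbb E[Q\|\mathbf V\|]-\delta\,\mathbb E[Q\mathbb 1_A].$$

If $\mathbb E[Q\mathbb 1_A]\geqslant1/2$, Hölder's inequality bounds the right side by $cK\varepsilon-\delta/2$.

Otherwise, since $q<\infty$, Jensen's inequality gives $\mathbb E[Q^q\mathbb 1_{A^c}]\geqslant2^{-q}$. Hence $\|Q\mathbb 1_A\|_{L^q}\leqslant K':=(K^q-2^{-q})^{1/q}<K$. Splitting over $A^c$ and $A$ now bounds the right side by $cr+cK'\varepsilon$.

By (A1), it follows that $cK\varepsilon\leqslant\max\{cK\varepsilon-\delta/2,\ cr+cK'\varepsilon\}$. This is false for large $\varepsilon$. □

**Proof of Theorem 4.** If $c=0$, each of the two conditions says that $f$ is constant, by Lemma A2. So let $c>0$.

*Necessity.* Lemma A2 gives $\kappa(f)\leqslant\mathrm{Lip}(f)\leqslant c$. If $\kappa(f)<c$, there are $a\in(0,c)$ and $b\in\mathbb R$ with $f(\mathbf y)\leqslant b+a\|\mathbf y\|$ for all $\mathbf y$. Then (A1) at $\mathbf 0$ gives $f(\mathbf 0)+cK\varepsilon\leqslant b+aK\varepsilon$, which is false for large $\varepsilon$.

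*Sufficiency.* Let $S$ be the left side of (1). By (3), it is at most the right side. Conversely, take $\boldsymbol\zeta\sim F_0$, $Z$ with $\mathbb E|Z-f(\boldsymbol\zeta)|\leqslant c\varepsilon$, and $Q\in\mathcal Q$. We must show that $S\geqslant\mathbb E[QZ]$.

Fix $0<b<\|Q\|_{L^\infty}$, and choose $M$ so that $A=\{Q>b,\ \|\boldsymbol\zeta\|\leqslant M\}$ has positive probability. Choose $\mathbf y_j$ with $\|\mathbf y_j\|\to\infty$ and $f(\mathbf y_j)/\|\mathbf y_j\|\to c$. On $A$,

$$f(\boldsymbol\zeta+\mathbf y_j)-f(\boldsymbol\zeta)\geqslant d_j:=f(\mathbf y_j)-f(\mathbf 0)-2cM.$$

For large $j$, we have $d_j>0$, and there is an event $A_j\subseteq A$ of probability $\varepsilon/\|\mathbf y_j\|$. The law of $\boldsymbol\zeta+\mathbf y_j\mathbb 1_{A_j}$ lies in $\mathbb B_1(F_0,\varepsilon)$, so

$$S\geqslant\mathbb E[Qf(\boldsymbol\zeta)]+b\varepsilon\,d_j/\|\mathbf y_j\|.$$

Letting $j\to\infty$ and then $b\uparrow\|Q\|_{L^\infty}$ gives $S\geqslant\mathbb E[Qf(\boldsymbol\zeta)]+c\varepsilon\|Q\|_{L^\infty}\geqslant\mathbb E[QZ]$.

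*The remaining assertions.* Let $f$ be Lipschitz, so that $\kappa(f)\leqslant\mathrm{Lip}(f)$. If $f$ is convex, then $f(\mathbf x+t(\mathbf y-\mathbf x))\geqslant f(\mathbf x)+t(f(\mathbf y)-f(\mathbf x))$ for $t\geqslant1$. So $\kappa(f)$ bounds every difference quotient of $f$, and (7) holds.

Each upper limit in (8) is at most $\kappa(f)$, so (8) implies (7). Conversely, take $\mathbf y_j$ realizing the upper limit in (7), and pass to a subsequence with $\mathbf y_j/\|\mathbf y_j\|\to\mathbf v$. For $m_j=\lceil\|\mathbf y_j\|\rceil$ we have $\|m_j\mathbf v-\mathbf y_j\|=o(m_j)$. Hence $f(m_j\mathbf v)/m_j\to\mathrm{Lip}(f)$, and (8) holds with $\mathbf x_0=\mathbf 0$ and $\mathbf v_k=\mathbf v$. □

### A.3 Proof for Section 4

**Proof of Corollary 1.** By the Hardy–Littlewood rearrangement inequality, $\rho_h(X)=\sup_U\mathbb E[h'(U)X]$, where $U$ ranges over the uniform random variables on $(0,1)$; see Föllmer and Schied (2016). Every density $h'(U)$ has $L^q$-norm $\|h'\|_q$, so $\rho_h\in\mathcal R^p_{\rm coh}$. For each $\boldsymbol\zeta\sim F_0$, exchanging two suprema gives

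$$\sup_{\|T\|_{L^p}\leqslant c\varepsilon}\rho_h(f(\boldsymbol\zeta)+T)=\sup_U\mathbb E[h'(U)f(\boldsymbol\zeta)]+c\varepsilon\|h'\|_q=\rho_h(f(\boldsymbol\zeta))+c\varepsilon\|h'\|_q.$$

By (2), the right sides of (1) and (9) agree. Theorems 3 and 4 now apply. □
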